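\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\par\medskip\noindent{\bf Proof.} }
\newcommand{\rem}{\par\medskip\noindent{\bf Remark.} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf Minimization of the $q$-ratio sparsity with $0<q\leq\infty$:\\
two-exponent recovery conditions and a threshold at $q=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Yu proved that, for $1<q\le\infty$, minimizing the $q$-ratio sparsity
recovers $k$-sparse signals robustly if the $q$-ratio constrained minimal singular
value (CMSV) of order $3^{q/(q-1)}k$ is positive. We extend this theorem to every
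$q>0$ and separate the exponent of the objective from that of the CMSV. One
$r$-ratio CMSV condition, with $r>1$, certifies all objectives with $q\le r$. We find
the optimal multiple of $k$ in this condition when $q\le1/2$ and when
$1\le q\le r\le2$. For $r=2$, the order $9k$ falls to $4k$ for all $q\le2$ at once,
and to $(1+2/\sqrt3)k$ for $q=1/2$. We also determine, for every $q$, the optimal null
space constant that guarantees recovery at all sparsity levels. In particular, the
method recovers all $k$-sparse signals on every matrix on which
$\ell_1$-minimization does so if and only if $q\le1/2$.
\end{abstract}

\noindent{\bf Keywords}: Compressive sensing, $q$-ratio sparsity, CMSV, null space
property, R\'enyi entropy

\medskip
\noindent{\bf Mathematics Subject Classification}: 94A12, 94A20.

\section{Introduction}

In Compressive Sensing one observes $y=Ax+\varepsilon$, with $A\in\R^{m\times N}$ and
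$\n\varepsilon_2\le\eta$, and uses the sparsity of $x$ to compensate for the lack of
equations \cite{FR}. The reference method is $\ell_1$-minimization,
\begin{align}
\min_{z\in\R^N}\n z_1\quad\text{subject to}\quad\n{y-Az}_2\le\eta. \label{bp}
\end{align}
Among its non-convex competitors, ratios of norms such as $\ell_1/\ell_2$ \cite{RWDL}
share the scale invariance of the number of non-zero entries.

Xu, Narayan, Tran and Webster \cite{XNTW} showed that $\ell_1/\ell_2$ minimization
recovers all $k$-sparse signals if $\n h_1>3\sqrt k\n h_2$ for all non-zero
$h\in\ker(A)$. Zhou and Yu \cite{ZY} proposed to minimize the $q$-ratio sparsity
$s_q(z)=(\n z_1/\n z_q)^{q/(q-1)}$. Their Theorem 1 states that, for $1<q\le\infty$
and $k$-sparse $x$, a minimizer $\hat x$ satisfies
\begin{align}
\n{\hat x-x}_q\le\frac{2\eta}{\rho_{q,\,3^{q/(q-1)}k}(A)}, \label{old}
\end{align}
where $\rho_{q,s}$ is the $q$-ratio constrained minimal singular value (CMSV) of order
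$s$ \cite{TN,ZYc}. The recent kernel condition of Yu and Huang
\cite[Theorem 4.3]{YH} for general norm ratios still has the factor $3$. Block
sparsity is treated in \cite{Zb}, and restricted isometry conditions are given in
\cite{YH,ZHW}. Entropy objectives are studied in \cite{HT,HWWS}. For $0<q<1$, Zhou
\cite{Zp} gave sufficient conditions of CMSV and restricted isometry type. (We did not
have the full text of \cite{Zp} and do not compare constants with it.)

The paper \cite{ZY} closes with two theoretical questions: how to treat $0<q\le1$, and
how to sharpen conditions that are stronger than those for (\ref{bp}), where the order
$2^{q/(q-1)}k$ is enough \cite{ZYc}. A further drawback of (\ref{old}) is that its
order explodes as $q\downarrow1$. It is $27k$ for $q=1.5$ and $177147k$ for $q=1.1$,
although both values do well in the experiments of \cite{ZY}.

We address these points by measuring the matrix with an exponent $r$ that may differ
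from $q$. Our contributions are the following.
(1) For all $r\in(1,\infty]$ and $0<q\le r$ we prove
$\n{\hat x-x}_r\le2\eta/\rho_{r,C_{q,r}k}(A)$ with an explicit
$C_{q,r}\le2^{r/(r-1)}+1$. The case $r=q$ implies (\ref{old}). For $r=2$ we have
$C_{q,2}\le4$ for all $q\le2$, $C_{1/2,2}=1+2/\sqrt3<2.155$, and $C_{q,2}\to2$ as
$q\to0$.
(2) We show that $C_{q,r}$ is optimal for $q\le1/2$ and for $1\le q\le r\le2$, and
that no constant works for $q>r$.
(3) For $q\ne1$ we extend the bounds to compressible signals.
(4) We find the optimal null space constant. It equals $1$, as for (\ref{bp}), when
$q\le1/2$. It equals $q^{-q}(1-q)^{q-1}-1$ when $1/2<q<1$, and $0$ when $q\ge1$.

Section 2 collects properties of the $q$-ratio sparsity. Section 3 sets up the problem
and decomposes the error. Section 4 contains the CMSV analysis, Section 5 the
comparison with (\ref{bp}), and Section 6 the remaining questions.

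We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$, $\bar q=\min\{q,1\}$, and
$t'=t/(t-1)$ for $t>1$, with $\infty'=1$. The vector $x_S$ agrees with $x$ on $S$ and
vanishes elsewhere. The all-ones vector of length $n$ is $\one_n$, and $\one_S$ is the
indicator of a set $S$. Finally $\sigma_{k,t}(x)=\min_{|S|\le k}\n{x_{S^c}}_t$.

\section{$q$-ratio sparsity}

\begin{definition}[\cite{Lopes,ZYc}]
For $z\ne0$ and $q\in(0,\infty)\setminus\{1\}$, let
$s_q(z)=(\n z_1/\n z_q)^{q/(q-1)}$. The limiting cases are
$s_\infty(z)=\n z_1/\n z_\infty$ and $s_1(z)=\exp(-\sum_i\pi_i\ln\pi_i)$, where
$\pi_i=|z_i|/\n z_1$.
\end{definition}

Since $\ln s_q(z)$ is the R\'enyi entropy of $\pi$, the quantity $s_q(z)$ is
non-increasing in $q$ and is at most $k$ for $k$-sparse $z$. We shall use an additive
formula for it, which is a form of Young's inequality. For $\xi\ge0$ put
\[
\psi_r(\xi)=\frac{r\xi-\xi^r}{r-1}\quad(1<r<\infty),\qquad
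\psi_1(\xi)=\xi(1-\ln\xi),\quad\psi_1(0)=0.
\]

\begin{proposition}\label{psi}
Let $1<r<\infty$. Then $\psi_r\le\psi_1\le1$, and for $\alpha,\beta>0$,
\begin{align}
\max_{\lambda>0}\frac{r\lambda\alpha-\lambda^r\beta}{r-1}
=(\alpha^r/\beta)^{1/(r-1)}. \label{young}
\end{align}
Every $z\neq0$ can be rescaled so that $\n z_1=\n z_r^r$. Both sides then equal
$s_r(z)=\sum_i\psi_r(|z_i|)$.
\end{proposition}

\pf We have $\psi_r(\xi)=\xi-\xi(\xi^{r-1}-1)/(r-1)$ and
$(\xi^{r-1}-1)/(r-1)\ge\ln\xi\ge1-1/\xi$. The maximum in (\ref{young}) is attained
where $\lambda\alpha=\lambda^r\beta$. The last assertion follows by taking
$\alpha=\n z_1$ and $\beta=\n z_r^r$. \epf

For $q\in(0,\infty]$ and $1<r<\infty$ define
\begin{align}
c_{q,r}=\sup_{v>0}G(v),\qquad
G(v)=\left(\frac{(1+v^{1-\bar q})^r}{1+v^{r-\bar q}}\right)^{1/(r-1)}, \label{c}
\end{align}
and put $c_{q,\infty}=2$. Thus $c_{q,r}=2^{r'}$ for $q\ge1$. As another example, the
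substitution $t=1+\sqrt v$ gives $c_{1/2,2}=\max_{t>1}(t+3/t-3)^{-1}=1+2/\sqrt3$.

\begin{proposition}\label{cone}
Let $q\in(0,\infty]$ and $r\in(1,\infty]$.
\begin{enumerate}
\item[1)] We have $2\le c_{q,r}\le2^{r'}$, and $c_{q,r}\to2$ as $q\to0$. If $q<1$ and
$r<\infty$, then $c_{q,r}<2^{r'}$.
\item[2)] If $q\ge2/5$, then $c_{q,r}\ge2+0.11/r$.
\item[3)] If $h\ne0$, $|S|\le k$ and $\n{h_{S^c}}_{\bar q}\le\n{h_S}_{\bar q}$, then
$s_r(h)\le c_{q,r}k$.
\end{enumerate}
\end{proposition}

\pf It suffices to treat $r<\infty$ and then let $r\to\infty$. By (\ref{young}),
\begin{align}
G(v)=\max_{\lambda>0}\,[\psi_r(\lambda)+v^{-\bar q}\psi_r(\lambda v)]
\le1+v^{-\bar q}. \label{G}
\end{align}

1) We have $G(1)=2$, $G(v)\le2$ for $v\ge1$, and
$G(v)<(1+v^{1-\bar q})^{r'}\le2^{r'}$ for $v\le1$. For $q<1$ the function $G$ extends
continuously to $[0,1]$ with $G(0)=1$, which gives the strict inequality. Fix
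$v_0\in(0,1)$ with $(1+\sqrt{v_0})^{r'}\le2$. For $q\le1/2$ we get
$c_{q,r}\le1+v_0^{-q}$, which tends to $2$.

2) The derivative of $t\mapsto\psi_r(e^t)$ is $r'(e^t-e^{rt})$, whose modulus is at
most $r|t|\max\{1,e^{rt}\}$. Hence $\psi_r(e^t)\ge1-\frac12rt^2\max\{1,e^{rt}\}$.
Taking $\lambda=e^{1/(3r)}$ and $v=e^{-2/(3r)}$ in (\ref{G}) gives
\[
c_{q,r}\ge1-\frac{0.078}r+\Big(1+\frac{0.266}r\Big)\Big(1-\frac{0.056}r\Big)
\ge2+\frac{0.11}r .
\]

3) For $q\ge1$ use $\n h_1\le2\n{h_S}_1\le2k^{1/r'}\n h_r$. Let $q<1$ and
$u=h_{S^c}$, which we may assume to be non-zero. Scale so that $\n{h_S}_1=k$. Then
$\n u_q^q\le\n{h_S}_q^q\le k$ and $\n{h_S}_r^r\ge k$. Define $v$ by
$\n u_1=kv^{1-q}$. H\"older's inequality
$\n u_1^{r-q}\le(\n u_q^q)^{r-1}(\n u_r^r)^{1-q}$ yields $\n u_r^r\ge kv^{r-q}$.
Therefore $s_r(h)\le kG(v)$. \epf

\section{Methodology}

For a non-zero signal $x$ and a fixed $q\in(0,\infty]$, we study the problem of
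\cite{ZY},
\begin{align}
\min_{z\ne0}s_q(z)\quad\text{subject to}\quad\n{y-Az}_2\le\eta. \label{P}
\end{align}
Call $\hat x$ \emph{admissible} if it is feasible for (\ref{P}) and
$s_q(\hat x)\le s_q(x)$. Every solution is admissible, and our error bounds hold for
all admissible points. A method \emph{recovers} $x$ if $x$ is its unique solution when
$\eta=0$.

A small example shows that the choice of $q$ matters. Let $\ker(A)\subset\R^{21}$ be
spanned by $h=(-\one_5,11,\one_{15})$. The five largest magnitudes of $h$ sum to $15$
and the others to $16$. By the null space property (see Section 5), (\ref{bp}) recovers
every $5$-sparse signal. For $x=(\one_5,0)$, however, $s_2(x+h)=676/136<5=s_2(x)$, so
(\ref{P}) fails with $q=2$. We shall prove that no such example exists for $q\le1/2$.

Our task is to describe $h=z-x$ when
\begin{align}
x\ne0\text{ is $k$-sparse},\qquad z\notin\{0,x\},\qquad s_q(z)\le s_q(x).
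\label{pair}
\end{align}
We seek upper bounds, independent of $N$, for $s_r(h)$ with $r>1$ and for
$\sigma_{k,1}(h)/\n h_1$. For this purpose \emph{we may assume $x,z\ge0$.} Indeed,
choose $S\supseteq\mathrm{supp}(x)$ with $|S|=k$, and change signs of coordinates so
that $x\ge0$ and $z_{S^c}\ge0$. If $z_i<0$ for some $i\in S$, replace $z_i$ by $0$ and
put $|z_i|$ in a new coordinate outside $S$. This preserves $s_q(z)$ and splits the
magnitude $|h_i|=x_i+|z_i|$ into two. Splitting preserves $\n h_1$ and decreases
neither $s_r(h)$ nor $\sigma_{k,1}(h)$.

For non-negative $x,z$ we use the following notation, with entrywise operations:
\[
p=\min\{x,z\},\qquad d=x-p,\qquad a=z_S-p,\qquad u=z_{S^c},\qquad
\theta=\n z_1/\n x_1 .
\]
The vectors $a,d,u$ are non-negative with disjoint supports, and
\begin{align}
x=p+d,\qquad z=p+a+u,\qquad h=a-d+u,\qquad\n h_1=2\n d_1+(\theta-1)\n x_1.
\label{dec}
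\end{align}
The main device is to let a fraction $\lambda u$ of the off-support part take the place
of $d$, by writing $z=(p+\lambda u)+(a+(1-\lambda)u)$. Its first consequence is a
dichotomy.

\begin{proposition}\label{dich}
Let $0<q\le1$ and let $x,z\ge0$ satisfy (\ref{pair}). Then either
$\n u_q\le\n d_q$, or else $\theta>1$ and $s_q(h)\le3k$.
\end{proposition}

\pf For $q<1$ put $\Phi(v)=\n v_q$ and $\Lambda=k^{1/q-1}$. For $q=1$ put
$\Phi(v)=\n v_1\ln s_1(v)$, $\Phi(0)=0$ and $\Lambda=\ln k$. On the non-negative
orthant $\Phi$ is concave and positively homogeneous, hence superadditive. Moreover
$\Phi(v)\le\Lambda\n v_1$ for $k$-sparse $v$, and (\ref{pair}) says that
$\Phi(z)\le\theta\Phi(x)$.

Suppose that $\n u_q>\n d_q$, and let $\lambda=\n d_q/\n u_q\in[0,1)$. We claim that
\begin{align}
\Phi(p+\lambda u)\ge\Phi(x)-\Phi(d)+\lambda\Phi(u). \label{swap}
\end{align}
For $q<1$ the last two terms cancel, and
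$\n{p+\lambda u}_q^q=\n p_q^q+\n d_q^q\ge\n x_q^q$. For $q=1$ we use the grouping rule
for entropy: for $v,w\ge0$,
\[
\Phi(v+w)\le\Phi(v)+\Phi(w)+\Phi\big((\n v_1,\n w_1)\big),
\]
with equality for disjoint supports. Applying it to $(p,d)$ and to $(p,\lambda u)$
gives (\ref{swap}), since $\n{\lambda u}_1=\n d_1$.

By superadditivity and (\ref{swap}),
\[
\theta\Phi(x)\ge\Phi(z)\ge\Phi(x)+\Phi(a)+\Phi(u)-\Phi(d).
\]
For $q<1$ this shows $\theta>1$. For $q=1$ the same follows from $\n u_1>\n d_1$.
Using (\ref{dec}), we obtain
\[
\Phi(a)+\Phi(d)+\Phi(u)\le(\theta-1)\Phi(x)+2\Phi(d)\le\Lambda\n h_1 .
\]
For $q<1$ the power mean inequality now gives $\n h_q\le3^{1/q-1}\Lambda\n h_1$. For
$q=1$ grouping into three parts gives $\Phi(h)\le(\Lambda+\ln3)\n h_1$. In both cases
$s_q(h)\le3k$. \epf

\section{Recovery analysis}

For $r\in(1,\infty]$ and $0<q\le r$, set
\begin{align}
C_{q,r}=\begin{cases}
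c_{q,r}&\text{if }q\le1/2,\\
\max\{3,c_{q,r}\}&\text{if }1/2<q\le1,\\
2^{r'}&\text{if }q>1\text{ and }r\le2,\\
2^{r'}+1&\text{if }q>1\text{ and }r>2.
\end{cases}\label{C}
\end{align}
In all cases $c_{q,r}\le C_{q,r}\le c_{q,r}+1$. The error bounds of this section rest
on the following inequality.

\begin{proposition}\label{main}
Let $r\in(1,\infty]$ and $0<q\le r$. If $x,z$ satisfy (\ref{pair}), then
$s_r(z-x)\le C_{q,r}k$.
\end{proposition}

\pf We assume $x,z\ge0$ and use the notation of Section 3. When $q\le1$ we may also
assume $r<\infty$, since $s_\infty\le s_r$ and $C_{q,r}\to C_{q,\infty}$ as
$r\to\infty$.

\medskip\noindent\emph{Case 1: $1/2<q\le1$.}
If $\n u_q\le\n d_q$, apply Proposition \ref{cone}. Otherwise Proposition \ref{dich}
gives $s_r(h)\le s_q(h)\le3k$.

\medskip\noindent\emph{Case 2: $q\le1/2$.}
By the same two propositions we may assume $\theta>1$. Scale $x$ and $z$ together so
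that $s_r(h)=\sum_i\psi_r(|h_i|)$. Put
\[
M=\frac q{1-q}\le1,\qquad\nu=\min\{M,\ r'(2^{1/r'}-1)\},\qquad
\mu=\frac{e^{(1-q)\nu-q}}{1-q},\qquad f(\xi)=\mu\xi^q-\nu\xi .
\]
Differentiation gives
\[
\max_{\xi>0}\xi^{1-q}(1+\nu-\ln\xi)=\mu,\qquad
\max_{\xi\ge0}f(\xi)=(M/\nu)^Me^{\nu-M},\qquad
\max_{\xi\ge0}[\psi_r(\xi)+\nu\xi]=(1+\nu/r')^{r'}\le2 .
\]
The first identity shows $f\ge\psi_1\ge\psi_r$. Since $\n z_q\le\n{\theta x}_q$ and
$\n z_1=\n{\theta x}_1$, we have $\sum_if(z_i)\le\sum_{i\in S}f(\theta x_i)$. Hence
\[
s_r(h)\le\sum_{i\in S}\psi_r(|h_i|)+\sum_{i\notin S}f(z_i)
\le\sum_{i\in S}\big[\psi_r(|h_i|)+f(\theta x_i)-f(z_i)\big].
\]
If $z_i>\theta x_i$, then $f(\theta x_i)-f(z_i)\le\nu(z_i-\theta x_i)\le\nu|h_i|$, so
the $i$-th term is at most $2$. If $z_i\le\theta x_i$, then
$f(\theta x_i)-f(z_i)\le f(\theta x_i-z_i)$, so the term is at most $1+\max f$. It
remains to check that $1+\max f\le c_{q,r}$.

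If $\nu=M$, then $\max f=1$ and we are done. Otherwise $\nu=(2^t-1)/t<M$ with
$t=1-1/r$. The function $(2^t-1)/t$ is convex, increases from $\ln2$ to $1$ on $(0,1]$,
and has slope $2\ln2-1<0.39$ at $1$. Thus $\nu\ge\ln2$ and $1-\nu\le0.39/r$. As
$(M/\nu)^Me^{\nu-M}$ increases in $M$ for $M\ge\nu$,
\[
\max f\le\frac{e^{\nu-1}}\nu\le1+\frac{(1-\nu)^2}{2\nu}\le1+\frac{0.11}r .
\]
Also $M>\ln2$ forces $q>2/5$. Part 2) of Proposition \ref{cone} completes this case.

\medskip\noindent\emph{Case 3: $q>1$.}
If $\n u_1\le\n d_1$, apply Proposition \ref{cone}. If $s_r(u)\le k$, then
\[
\n h_1\le k^{1/r'}(\n{h_S}_r+\n u_r)\le(2k)^{1/r'}\n h_r .
\]
So assume that $\lambda=\n d_1/\n u_1<1$ and $\epsilon=k/s_r(u)<1$. Put
\[
b=\lambda u,\qquad w=a+(1-\lambda)u,\qquad K=s_q(x)\le k.
\]
Then $z=(p+b)+w$, $\n{p+b}_1=\n x_1$ and $\n h_1=2\n d_1+\n w_1$. The concatenation
$(d,b,w)$ is obtained by splitting magnitudes of $h$, so $\n{(d,b,w)}_r\le\n h_r$.
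Since $s_q(u)\ge s_r(u)$,
\begin{align}
\n b_q=s_q(u)^{-1/q'}\n d_1\le\epsilon^{1/q'}\n d_q. \label{b}
\end{align}
The supports of $p$ and $b$ are disjoint, so $\n{p+b}_q\le\n{(p,d)}_q\le\n x_q$. Thus
\[
\Gamma:=K^{1/q'}(\n x_q-\n{p+b}_q)\ge0 .
\]
From $\n z_1\le K^{1/q'}\n z_q$ and the triangle inequality we get
$\n w_1+\Gamma\le K^{1/q'}\n w_q$. With $\alpha=r'/q'\in(0,1]$, interpolation and the
arithmetic-geometric mean inequality give
\[
K^{1/q'}\n w_q\le\n w_1^{1-\alpha}\big(K^{1/r'}\n w_r\big)^\alpha
\le(1-\alpha)\n w_1+\alpha K^{1/r'}\n w_r .
\]
Consequently
\begin{align}
\n h_1\le2\n d_1+K^{1/r'}\n w_r-\Gamma/\alpha. \label{key}
\end{align}
Dropping $\Gamma$ and applying H\"older's inequality yields $s_r(h)\le2^{r'}k+K$. This
proves the claim for $r>2$.

For $r\le2$ we keep $\Gamma$. Scale so that $\n x_1=\n x_q^q=K$, and put
$V_i=\min\{x_i^{q-1},1\}$ and $\omega=\epsilon^{r-1}$. By concavity of $t^{1/q}$, by
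(\ref{b}), and by $x_i^q-p_i^q\ge x_i^{q-1}d_i\ge d_i^q$,
\[
\Gamma\ge\frac1q\big(\n x_q^q-\n p_q^q-\n b_q^q\big)
\ge\frac{1-\epsilon^{q-1}}q\sum_{i\in S}V_id_i .
\]
The function $(1-\epsilon^t)/t$ decreases in $t>0$, so
\[
\frac\Gamma\alpha\ge\frac{1-\epsilon^{q-1}}{(q-1)r'}\sum_{i\in S}V_id_i
\ge\frac{1-\omega}r\sum_{i\in S}V_id_i\ge\frac{1-\omega}2\sum_{i\in S}V_id_i .
\]
Moreover $\omega\n d_1=\omega\,s_r(u)^{1/r'}\n b_r=(\omega k)^{1/r'}\n b_r$. Hence
(\ref{key}) implies
\[
\n h_1\le\sum_{i\in S}\big[\omega+(1-\omega)(2-V_i/2)\big]d_i
+(\omega k)^{1/r'}\n b_r+K^{1/r'}\n w_r .
\]
H\"older's inequality and the convexity of $t^{r'}$ give
\begin{align}
s_r(h)\le2\omega k+(1-\omega)\sum_{i\in S}(2-V_i/2)^{r'}+K. \label{almost}
\end{align}

We claim that $\psi_q(x_i)\le V_i(2-V_i)$. For $x_i\ge1$ this is $\psi_q\le1$. For
$x_i<1$, Bernoulli's inequality with $j=1/(q-1)\ge1$ gives
\[
\psi_q(x_i)=V_i^j\big(1+j(1-V_i)\big)\le\big(V_i(2-V_i)\big)^j\le V_i(2-V_i).
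\]
Since $r'\ge2$, it follows that
\[
(2-V_i/2)^{r'}\le2^{r'}(1-V_i/4)^2\le2^{r'}-(2V_i-V_i^2/4)\le2^{r'}-\psi_q(x_i).
\]
Now $\sum_{i\in S}\psi_q(x_i)=K$ by Proposition \ref{psi}. So (\ref{almost}) yields
$s_r(h)\le\omega(2k+K)+(1-\omega)2^{r'}k\le2^{r'}k$. \epf

\begin{definition}[\cite{TN,ZYc}]
For $r\in(1,\infty]$ and $s\ge1$, the $r$-ratio CMSV of order $s$ is
\[
\rho_{r,s}(A)=\min_{h\ne0,\ s_r(h)\le s}\frac{\n{Ah}_2}{\n h_r}.
\]
\end{definition}

By compactness, $\rho_{r,s}(A)>0$ exactly when $s_r(h)>s$ for all non-zero
$h\in\ker(A)$. In the next two theorems, the passage from a bound on $\n h_1$ to a CMSV
error bound follows \cite{TN,ZYc,ZY}.

\begin{theorem}[Exactly sparse recovery]\label{T1}
Let $r\in(1,\infty]$, $0<q\le r$, and suppose that $\rho=\rho_{r,C_{q,r}k}(A)>0$. For
every non-zero $k$-sparse $x$, every admissible $\hat x$ satisfies
\[
\n{\hat x-x}_r\le\frac{2\eta}\rho,\qquad
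\n{\hat x-x}_1\le\frac{2(C_{q,r}k)^{1/r'}\eta}\rho .
\]
\end{theorem}

\rem Since $C_{q,q}\le3^{q'}$, with strict inequality for $q<\infty$, the choice $r=q$
implies Theorem 1 of \cite{ZY}. The main gain comes from $r>q$. The single condition
$\rho_{2,4k}(A)>0$, which is the one known for (\ref{bp}), now covers all $q\in(0,2]$,
including the Shannon entropy. Subgaussian matrices satisfy it with high probability
once $m$ is a large enough multiple of $k\ln N$ \cite{TN}, and this multiple does not
depend on $q$.

\pf Let $h=\hat x-x\ne0$. Both $x$ and $\hat x$ are feasible, so $\n{Ah}_2\le2\eta$.
Proposition \ref{main} gives $s_r(h)\le C_{q,r}k$. Hence $\rho\n h_r\le2\eta$ and
$\n h_1\le(C_{q,r}k)^{1/r'}\n h_r$. \epf

\begin{cor}\label{exact}
Suppose that, for some $r\in(1,\infty]$ with $r\ge q$, every non-zero $h\in\ker(A)$ has
$s_r(h)>C_{q,r}k$. Then (\ref{P}) recovers every non-zero $k$-sparse signal.
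\end{cor}

We handle a compressible signal by replacing it with a nearby sparse vector whose
$q$-ratio sparsity is at least as large.

\begin{theorem}[Compressible recovery]\label{T2}
Let $r\in(1,\infty]$, $0<q\le r$ and $q\ne1$. Let $k,l\ge1$ be integers with
$n=k+2l\le N$, let $x\ne0$ satisfy $s_q(x)<n$, and put
\begin{align}
\Delta=\frac{l^{1-1/\bar q}\,\sigma_{k,\bar q}(x)}{1-(s_q(x)/n)^{|1-1/q|}}.
\label{Delta}
\end{align}
If $s>C_{q,r}n$ and $\rho_{r,s}(A)>0$, then every admissible $\hat x$ satisfies
\begin{align}
\n{\hat x-x}_r&\le\max\left\{\frac{2\eta}{\rho_{r,s}(A)},\
\frac{6\,l^{-1/r'}\Delta}{(s/(C_{q,r}n))^{1/r'}-1}\right\},\label{cr}\\
\n{\hat x-x}_1&\le(C_{q,r}n)^{1/r'}\big(\n{\hat x-x}_r+6\,l^{-1/r'}\Delta\big).
\label{c1}
\end{align}
\end{theorem}

\rem Suppose $s_q(x)\le k$, and take $l=\lceil\epsilon k\rceil$ and
$s=(1+\epsilon)C_{q,r}n$. The second term in (\ref{cr}) is then at most a constant,
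depending only on $q,r,\epsilon$, times $k^{1/r-1/\bar q}\sigma_{k,\bar q}(x)$. For
small $\epsilon$ and large $k$ the order $s$ is close to $C_{q,r}k$, whereas Theorem 2
of \cite{ZY} needs $r=q>1$ and an order above $4^{q'}k$. That theorem has a smaller
constant in front of $\sigma_{k,1}(x)$ and allows larger $s_q(x)$, so it is not
contained in ours.

\pf After a signed permutation, $x_1\ge x_2\ge\dots\ge0$. Put $T=[k+l]$,
$\delta=l^{-1/\bar q}\sigma_{k,\bar q}(x)$ and $\beta=(s_q(x)/n)^{|1-1/q|}$, so that
$l\delta=(1-\beta)\Delta$. As in Stechkin's estimate \cite[Chapter 2]{FR}, we have
$\n{x_{T^c}}_\infty\le\delta$ and
$\n{x_{T^c}}_{\bar q}^{\bar q}\le l\delta^{\bar q}$, hence $\n{x_{T^c}}_1\le l\delta$.
Define
\[
x^\circ=\begin{cases}x_T&\text{if }q>1,\\
x_T+\delta\one_{[n]\setminus T}&\text{if }q<1,\end{cases}
\qquad\tilde x=x^\circ+\frac\Delta n\one_{[n]} .
\]
For $q>1$, the triangle inequality gives
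\[
s_q(x)^{1-1/q}\n{\tilde x}_q\le\n x_1+\beta\Delta=\n x_1-l\delta+\Delta
\le\n{\tilde x}_1 .
\]
For $q<1$ we have $\n{x^\circ}_q\ge\n x_q$, and superadditivity gives
\[
s_q(x)^{1-1/q}\n{\tilde x}_q\ge\n x_1+\Delta/\beta\ge\n x_1+(2-\beta)\Delta
\ge\n{\tilde x}_1 .
\]
In both cases $\n{x^\circ-x}_\infty\le\delta$ and $\n{x^\circ-x}_1\le2l\delta$. So
$\tilde x$ is non-zero and $n$-sparse, and
\begin{align}
s_q(\tilde x)\ge s_q(x)\ge s_q(\hat x),\qquad\n{\tilde x-x}_1\le3\Delta,\qquad
\n{\tilde x-x}_r\le3l^{-1/r'}\Delta. \label{proxy}
\end{align}

Let $B=(C_{q,r}n)^{1/r'}$. Proposition \ref{main} gives
$\n{\hat x-\tilde x}_1\le B\n{\hat x-\tilde x}_r$. Together with (\ref{proxy}) and
$Bl^{-1/r'}\ge1$, this proves (\ref{c1}). Let $h=\hat x-x\neq0$. If $s_r(h)\le s$, then
$\n h_r\le2\eta/\rho_{r,s}(A)$. Otherwise $s^{1/r'}\n h_r<\n h_1$, and (\ref{c1})
bounds $\n h_r$ by the second term of (\ref{cr}). \epf

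The next result shows how far the order in Theorem \ref{T1} can be lowered.

\begin{proposition}\label{lower}
Let $r\in(1,\infty]$, $q\in(0,\infty]$ and $C\ge1$. Suppose that $C<c_{q,r}$ or $q>r$.
For every sufficiently large $k$ there are a matrix $A$ with $\rho_{r,Ck}(A)>0$ and a
non-zero $k$-sparse $x$ that is not a solution of (\ref{P}) with $\eta=0$.
\end{proposition}

\rem Thus $C_{q,r}$ is optimal whenever it equals $c_{q,r}$, in particular for
$q\le1/2$ and for $1\le q\le r\le2$. It never exceeds the optimum by more than $1$. Any
condition with $r=q>1$ needs a multiple of at least $2^{q'}$, so the explosion as
$q\downarrow1$ cannot be avoided by sharpening the constant in (\ref{old}). No method
at all works with an order below $2k$, as the kernel spanned by $(\one_k,-\one_k)$
shows.

\pf It suffices to find a $k$-sparse $x$ and a $z$ with $s_q(z)<s_q(x)$ and
$s_r(z-x)>Ck$. We then take any $A$ whose kernel is spanned by $z-x$.

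Let $C<c_{q,r}$. Choose $v$ with $G(v)>C$; for $r=\infty$ take $v=1$ and read
$G(1)=2$. Let $n$ be the largest integer strictly below $(k-1)v^{-\bar q}$, and put
\[
x=(L,\one_{k-1},0),\qquad z=(L,0,v\one_n).
\]
The difference $z-x$ does not depend on $L$, and $s_r(z-x)/k\to G(v)$ as $k\to\infty$.
For fixed $w\ne0$ and $L\to\infty$,
\[
\ln s_q\big((L,w)\big)\sim\begin{cases}
(1-q)^{-1}L^{-q}\n w_q^q&\text{if }q<1,\\
L^{-1}(\ln L)\n w_1&\text{if }q=1,\\
q'L^{-1}\n w_1&\text{if }q>1.\end{cases}
\]
Since $nv^{\bar q}<k-1$, we have $s_q(z)<s_q(x)$ for large $L$.

Let $q>r$. Put $w=(1,(B/n)\one_n)$ with $B=\frac12k^{1/q'}-1$ and $n\ge k$. Then
$s_q(w)\le(1+B)^{q'}<k$, while $s_r(w)\to2^{-r'}k^{r'/q'}$ as $n\to\infty$. This limit
exceeds $Ck$ for large $k$, because $r'>q'$. Take $x=(\one_k,0)$ and $z=x+Lw$, with
first $n$ and then $L$ large. \epf

\section{Comparison with $\ell_1$-minimization}

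We now compare (\ref{bp}) and (\ref{P}) on individual matrices. Define the null space
constant
\[
\gamma_k(A)=\sup\left\{\frac{\n{h_S}_1}{\n{h_{S^c}}_1}:\
h\in\ker(A)\setminus\{0\},\ |S|\le k\right\}\in[0,\infty],
\]
with the value $0$ for a trivial kernel. The problem (\ref{bp}) recovers all $k$-sparse
signals if and only if $\gamma_k(A)<1$ \cite[Chapter 4]{FR}. The robust null space
property of order $k$ with constants $\gamma,\tau\ge0$ is
\begin{align}
\n{h_S}_1\le\gamma\n{h_{S^c}}_1+\tau\n{Ah}_2\qquad
\text{for all }h\in\R^N\text{ and }|S|\le k. \label{rnsp}
\end{align}
Put $\kappa_q=1$ for $q\ge1$, and for $q<1$ put
\[
\kappa_q=\max_{t\ge1}\frac{t^q}{1+t}=
\begin{cases}1/2&\text{if }0<q\le1/2,\\
q^q(1-q)^{1-q}&\text{if }1/2<q<1.\end{cases}
\]
The maximum is attained at $t=\max\{1,q/(1-q)\}$.

\begin{theorem}[Optimal null space constant]\label{T3}
Let $q\in(0,\infty]$ and $\gamma_q^*=1/\kappa_q-1$.
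\begin{enumerate}
\item[1)] If $x,z$ satisfy (\ref{pair}), then
$\sigma_{k,1}(z-x)\le\kappa_q\n{z-x}_1$.
\item[2)] If $\gamma_k(A)<\gamma_q^*$, then (\ref{P}) recovers every non-zero
$k$-sparse $x$. If (\ref{rnsp}) holds with $\gamma<\gamma_q^*$, then for such $x$ every
admissible $\hat x$ satisfies
\begin{align}
\n{\hat x-x}_1\le\frac{2\tau\eta}{1-(1+\gamma)\kappa_q}. \label{nb}
\end{align}
\item[3)] For every $\gamma>\gamma_q^*$ and every sufficiently large $k$, there is a
matrix with $\gamma_k(A)<\gamma$ for which (\ref{P}) fails to recover some non-zero
$k$-sparse signal.
\end{enumerate}
\end{theorem}

\rem For $q\le1/2$, the right side of (\ref{nb}) is $4\tau\eta/(1-\gamma)$, which is
the standard bound for (\ref{bp}) \cite[Chapter 4]{FR}. Gribonval and Nielsen \cite{GN}
showed that $\gamma_k(A)<1$ suffices for a class of separable penalties that includes
$\n z_q^q$ for every $q<1$. We use their comparison when $\theta\le1$. The threshold
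$1/2$ comes from $\theta>1$, where a competitor can lower the ratio by enlarging its
$\ell_1$ norm.

\pf 1) We may assume that $q<1$, $x,z\ge0$ and $\sigma_{k,1}(h)>0$. Write
$\kappa=\kappa_q\in[1/2,1)$. Let $T$ index $k$ largest magnitudes of $h$, and scale so
that the smallest of them is $1$.

If $\theta\le1$, then $\n u_q\le\n d_q$ by Proposition \ref{dich}. Hence
\[
\n{h_{T^c}}_1\le\n{h_{T^c}}_q^q\le\n u_q^q\le\n d_q^q\le\n{h_T}_q^q\le\n{h_T}_1,
\]
and so $\sigma_{k,1}(h)\le\n h_1/2$.

Let $\theta>1$. Using $\min\{z_i,1\}\le z_i^q$ off $S$, and then
$\n z_q\le\n{\theta x}_q$, we obtain
\[
\sigma_{k,1}(h)=\sum_i\min\{|h_i|,1\}-k\le\sum_{i\in S}F_i,\qquad
F_i=(\theta x_i)^q-z_i^q-(1-|h_i|)_+ .
\]
Put $b_i=(\theta-1)x_i\ge0$. By (\ref{dec}), $\n h_1=\sum_{i\in S}(2d_i+b_i)$. So it is
enough to prove $F_i\le\kappa(2d_i+b_i)$ for each $i\in S$.

Suppose that $z_i\le x_i$, and let $g=\theta x_i-z_i=d_i+b_i\ge d_i$. Then
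$F_i\le g^q-(1-d_i)_+$, and we must show $F_i\le\kappa(g+d_i)$.
\begin{itemize}
\item If $d_i\ge1$, then $F_i\le g^q\le d_i(g/d_i)^q\le\kappa(d_i+g)$.
\item If $d_i<1\le g$, then $F_i\le\kappa(1+g)-(1-d_i)\le\kappa(g+d_i)$.
\item If $g<1$, then $F_i\le d_i\le(g+d_i)/2$.
\end{itemize}

Suppose that $z_i>x_i$, so that $d_i=0$ and $|h_i|=a_i$. If $b_i\le a_i$, then
$F_i\le0$. Otherwise concavity gives $(x_i+b_i)^q-(x_i+a_i)^q\le b_i^q-a_i^q$. Since
$a_i^q+(1-a_i)_+\ge1$, we get $F_i\le b_i^q-1$. This is non-positive for $b_i\le1$, and
is at most $\kappa(1+b_i)-1\le\kappa b_i$ for $b_i>1$.

\medskip
2) Let $h=\hat x-x\ne0$ and let $T$ be as above. Part 1) gives
$\n{h_T}_1\ge\gamma_q^*\n{h_{T^c}}_1$. This is impossible if $h\in\ker(A)$ and
$\gamma_k(A)<\gamma_q^*$. Under (\ref{rnsp}),
\[
\n h_1\le(1+\gamma)\n{h_{T^c}}_1+2\tau\eta\le(1+\gamma)\kappa_q\n h_1+2\tau\eta,
\]
which is (\ref{nb}).

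\medskip
3) For $q\le1/2$, let $\ker(A)$ be spanned by $(\one_k,-\one_k)$. Then $\gamma_k(A)=1$,
while $(\one_k,0)$ and $(0,\one_k)$ have the same measurements and the same objective
value.

For $1/2<q<1$, let $t=q/(1-q)>1$, fix $\beta\in(1,t^q)$, and put
\[
n=\lfloor\beta k\rfloor,\qquad x=(\one_k,0,0),\qquad z=(0,\one_n,tk-n).
\]
As $k\to\infty$ we have $(tk-n)^q=o(k)$, and therefore
\[
\frac{s_q(z)}k\to\Big(\frac\beta{t^q}\Big)^{1/(1-q)}<1,\qquad
\frac{\sigma_{k,1}(z-x)}{\n{z-x}_1}=\frac{n+1}{(1+t)k}\to\frac\beta{1+t}.
\]
Let $\ker(A)$ be spanned by $z-x$. Since $s_q(x)=k$, the signal $x$ is not a solution
for large $k$. Also $\gamma_k(A)\to(1+t)/\beta-1$, which is below $\gamma$ when $\beta$
is close to $t^q$.

For $q\ge1$, choose $q_0\in(1/2,1)$ with $\gamma_{q_0}^*<\gamma$. This is possible
since $\kappa_{q_0}\to1$ as $q_0\to1$. The example for $q_0$ also works for $q$,
because $s_q(z)\le s_{q_0}(z)<k=s_q(x)$. \epf

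\begin{cor}
Let $q\in(0,\infty]$. The following statement holds if and only if $q\le1/2$: for all
$A$ and $k$, if (\ref{bp}) recovers every $k$-sparse signal, then (\ref{P}) recovers
every non-zero $k$-sparse signal. Moreover, for every $q<1$ and every $k$ there is a
matrix for which (\ref{P}) recovers all non-zero $k$-sparse signals and (\ref{bp}) does
not.
\end{cor}

\rem For $q\le1/2$, therefore, every uniform exact recovery guarantee for
$\ell_1$-minimization is also a guarantee for (\ref{P}). An example is the restricted
isometry condition $\delta_{2k}<1/\sqrt2$ of Cai and Zhang \cite{CZ}.

\pf The first assertion follows from Theorem \ref{T3}, since $\gamma_q^*=1$ for
$q\le1/2$ and $\gamma_q^*<1$ otherwise. For the second, let $\ker(A)$ be spanned by
$h=(\one_k,(k/n)\one_n)$. Then $\gamma_k(A)\ge1$. On the other hand, $C_{q,2}<4$ by
Proposition \ref{cone}, so $s_2(h)=4k/(1+k/n)>C_{q,2}k$ for large $n$. Corollary
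\ref{exact} applies. \epf

\section{Conclusion}

We extended the sparse recovery theorem of \cite{ZY} from $q=r>1$ to all $0<q\le r$
with $r>1$. This is the exact range in which an $r$-ratio CMSV condition of order
linear in $k$ can guarantee recovery. We also showed that, for uniform recovery,
$q$-ratio sparsity minimization is strictly stronger than $\ell_1$-minimization when
$q\le1/2$, and can fail where the latter succeeds when $q>1/2$.

Our bounds leave a gap of at most $1$ in the multiple of $k$ in two regions: $q>1$ with
$r>2$, and $1/2<q\le1$ with $c_{q,r}<3$. Theorem \ref{T2} does not cover $q=1$. All the
results concern global minimizers, or feasible points at least as good as the true
signal. We make no claim that an efficient algorithm finds such points.

\end{document}
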